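\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=.9in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\para}[1]{\vspace*{.1cm}\noindent\textbf{#1.}}
\newcommand{\pin}{\mathrm{in}}
\newcommand{\pout}{\mathrm{out}}
\newcommand{\pfail}{\mathrm{fail}}

\begin{document}

\title{Ricochet Robots Without Fixed Geometry:\\ Lunar Lockout is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relocation in Ricochet Robots has been known to be PSPACE-complete since 2003, but the proofs need immovable obstacles. We remove them. Relocation is PSPACE-complete in Lunar Lockout, where every robot is movable and only another robot can end a slide. So is deciding whether a given robot can move at all. We also consider an obstacle-free rectangle whose edge stops robots. There, relocation is solvable in polynomial time. Reconfiguration is PSPACE-complete in both models.
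\end{abstract}

\section{Introduction}

This paper concerns the puzzles Ricochet Robots and Lunar Lockout. In both, unit-size robots stand on a grid, and a move slides one robot along its row or column until something stops it. A Ricochet Robots board has fixed obstacles. A Lunar Lockout board has none, and a robot may slide only toward another robot. The relocation problem asks whether a given robot can reach a given location, and the reconfiguration problem asks whether a given arrangement of all the robots can be reached.

Hock~\cite{Hock} proved in 2001 that relocation in Lunar Lockout is NP-hard. Hartline and Libeskind-Hadas~\cite{HL} proved in 2003 that it becomes PSPACE-complete when fixed blocks are added. Balanza-Martinez, Cantu, Schweller, and Wylie~\cite{BCSW} gave a simpler proof of that theorem, which also covers reconfiguration. Parameterized results appear in~\cite{HK}. The complexity without fixed blocks is recorded as open in the survey of Demaine and Hearn~\cite{DH}, and it is the closing question of~\cite{BCSW}.

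We answer this question: relocation is PSPACE-complete with no fixed geometry at all, not even a wall around the board. The difficulty is that stopping is symmetric. Whenever a robot can slide against a blocker, the blocker can slide against the robot instead. We make no attempt to immobilize blockers. We place them so that an unintended move soon leaves no useful pair of robots in a common line.

The question can also be read as keeping the outer wall and removing only the interior obstacles. We settle that reading too. Relocation is then easy, while reconfiguration is PSPACE-complete with or without the wall. Table~\ref{tab:results} collects the results.

Fixed geometry plays a similar role in neighboring models. When all robots slide maximally under one global signal, relocation is PSPACE-complete~\cite{SODA}, even in hole-free environments~\cite{FFRS}. The PSPACE-hardness proof for $1\times1$ Rush Hour in~\cite{Rush} uses fixed blocks, whereas fixed walls were recently eliminated for the pushing puzzle Push-1~\cite{Push}.

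\begin{table}[h]
\centering
\def\arraystretch{1.25}
\begin{tabular}{|l|l|l|}\hline
\textbf{Fixed geometry} & \textbf{Relocation} & \textbf{Reconfiguration}\\ \hline
Arbitrary obstacles & PSPACE-complete \cite{HL,BCSW} & PSPACE-complete \cite{BCSW}\\ \hline
Outer wall only & P (Thm.~\ref{thm:wall}) & PSPACE-complete (Thm.~\ref{thm:reconf})\\ \hline
None (Lunar Lockout) & PSPACE-complete (Thm.~\ref{thm:main}) & PSPACE-complete (Thm.~\ref{thm:reconf})\\ \hline
\end{tabular}
\caption{Individually controlled $1\times1$ robots that slide maximally.}\label{tab:results}
\end{table}

\section{Model Preliminaries}

\para{Board} A \emph{board} is an explicitly given $m\times n$ rectangle of cells $(x,y)$, none of them blocked. East and north are the directions of increasing $x$ and $y$. A \emph{line} is a row or a column. A \emph{configuration} places robots on distinct cells.

\para{Moves} A \emph{move} slides one robot a positive distance in one of the directions $N,E,S,W$, as far as it can go. On an \emph{open} board (Lunar Lockout) the move is legal only if another robot stops it. On a \emph{walled} board the edge may also stop it.

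\para{Problems} \emph{Relocation} asks whether some sequence of moves brings a given robot to a given cell. \emph{Reconfiguration} asks whether some sequence turns one given configuration into another. Both are in PSPACE on either kind of board: guess the moves one at a time and apply Savitch's theorem.

\para{Gaps} A \emph{gap} is a pair of non-adjacent robots in a common line with no robot between them. On an open board each gap allows two moves, one for each of its robots, and there are no other moves. We will use the following observation.
\begin{enumerate}[label=(L)]
\item If the robots of a line stand at $y_1<\dots<y_k$, then sliding robot $i$ against robot $i\pm1$ replaces the number $y_i-i$ by $y_{i\pm1}-(i\pm1)$. Such moves therefore create no new value of $y_i-i$.
\end{enumerate}

\para{Boolean Programs} A \emph{Boolean program} has \emph{locations}, \emph{bits} with values in $\{-,+\}$, and \emph{instructions} of the form ``at location $u$, if bit $z$ has value $a$, give it value $b$ and go to location $v$.'' It starts at a location $s$ with all bits $-$. It is PSPACE-hard to decide whether a location $f\ne s$ is reachable. Indeed, the bits can hold the binary tape of a polynomial-space Turing machine, and the locations can record its state and head position. The program first writes the input, and it erases the tape before accepting. We may thus assume that $f$ has one incoming instruction and no outgoing one, and that all bits are $-$ whenever $f$ is reached. In coordinates, we identify $\pm$ with $\pm1$.

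\section{Complexity Without Fixed Geometry}

We first convert a Boolean program into a walk on a graph. Both hardness proofs simulate this walk.

\subsection{A Framework of Walks}

A \emph{walk system} has variables with values in $\{-,+\}$ and \emph{arcs} $(u,a)\to(v,b)$, where $u\neq v$ are variables and $a,b$ are values. A \emph{state} specifies the variable $u$ at which a walker stands, and the values of all other variables. The arc $(u,a)\to(v,b)$ is \emph{enabled} if $v$ has value $b$. Taking an enabled arc gives $u$ the value $a$ and moves the walker to $v$. A state is a \emph{collision at $v$} if some arc from the walker's position to $v$ is not enabled.

Walk systems are a directed relative of two-color Subway Shuffle with one empty vertex~\cite{DO,Rush}. The walker may leave a variable by any arc, however it entered, so we must verify its route afterwards. Related uses of a later check appear in~\cite{Ani,Push}. We describe the simulations by gadgets joined at ports, in the manner of~\cite{DGLR}.

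\begin{lemma}\label{lem:walk}
From a Boolean program one can compute in polynomial time a walk system, states $\sigma_0,\sigma_1$, and a variable $f$ whose incoming arcs all end in $(f,-)$, such that the following are equivalent:
\begin{enumerate}[label=(\roman*),nosep]
\item the program reaches its final location;
\item $\sigma_1$ is reachable from $\sigma_0$;
\item a collision at $f$ is reachable from $\sigma_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace each instruction $u\to v$ by four instructions $u\to p\to q\to p'\to v$ through three new locations. The second performs the original bit operation. Each of the others reads $-$ from its own new \emph{private} bit and leaves it $-$. Let $P$ contain all the locations $p,p'$, and let $Q$ contain the rest. Every instruction now has one endpoint in $P$ and one in $Q$, and no two have the same pair of endpoints. Moreover:
\begin{quote}
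$(*)$ If instruction $J$ shares its $P$-endpoint with $I$, instruction $K$ shares its $Q$-endpoint with $I$, and $J,K$ use the same bit, then $J=K=I$.
\end{quote}
If that bit is private, then $J=K$, and this instruction has both endpoints of $I$. Otherwise $J=(p\to q)$ and $K=(\bar p\to\bar q)$ are second instructions, and $I$ joins $p$ to $\bar q$. The only neighbors of $p$ are $q$ and an original location, so $\bar q=q$. This proves $(*)$.

The variables are the locations, the bits, and a \emph{gate} $g_I$ for each instruction $I$. We encode a program state by its bits, with value $+$ at the current location and $-$ at the others. An instruction $I$ with endpoints $p\in P$, $q\in Q$ and bit $z$ then prescribes an old and a new value for each of $p,z,q$. Its source changes from $+$ to $-$, and its destination from $-$ to $+$. Give $I$ the four arcs
\[
(g_I,+)\to(p,\text{old}),\quad (p,\text{new})\to(z,\text{old}),\quad (z,\text{new})\to(q,\text{old}),\quad (q,\text{new})\to(g_I,+).
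\]
Also join the gates in a cycle by \emph{ring arcs} $(g_I,-)\to(g_{I'},-)$. In $\sigma_0$ and $\sigma_1$ the walker is at one fixed gate. The only variable with value $+$ is $s$ in $\sigma_0$, and the final location $f$ in $\sigma_1$.

We claim that whenever the walker is at a gate, the other gates are $-$ and the remaining variables encode a reachable program state. Ring arcs preserve this. Suppose that the walker leaves $g_I$ with value $+$. Its next four arcs lead to $P$, to a bit, to $Q$, and to a gate with value $+$. That gate must be $g_I$, so the first and last arcs belong to $I$. By $(*)$, so do the middle two. The walker has therefore executed $I$, and the claim follows.

Conversely, the walker can execute any applicable instruction by following the ring to its gate. Hence (i) and (ii) are equivalent.

In a collision at $f$, the walker is at a bit and $f$ is $+$. No variable of $Q$ has changed since the last gate, so the claim gives (i).

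Finally, let $q\to p'\to f$ be the last two instructions before $f$. From $\sigma_1$, follow the ring to the gate of $q\to p'$ and take its arc to $(p',-)$. Then take the second arc of $p'\to f$, which leads to a private bit. The third arc of that instruction is not enabled. Thus (ii) implies (iii).
\end{proof}

\subsection{Relocation on an Open Board is PSPACE-Complete}

We use two gadgets, each described relative to its own origin. Every port lies on a row and has a heading, $E$ or $W$. It also has a \emph{sense}, left or right, which is the way its wire will turn. The robot currently traveling between gadgets is the \emph{runner}. Different robots take this role at different times.

\subsubsection{Latch Gadget}

A \emph{latch} has a \emph{key} robot at $(1,0)$ and two \emph{post} robots at $(-1,\pm7)$. It is \emph{closed with value $a$} if it also has a \emph{train} of three robots at $(0,5a),(0,6a),(0,7a)$. It is \emph{open} if column $0$ instead holds four robots in two nonempty contiguous blocks, one reaching up from row $-7$ and one reaching down from row $7$. For each $a\in\{-,+\}$ there are three ports:
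\begin{itemize}[nosep]
\item the input $\pin_a$ arrives along row $-7a$, heading $W$;
\item the output $\pout_a$ leaves from $(0,4a)$, heading $W$;
\item the output $\pfail_a$ leaves from $(1,-a)$, heading $E$.
\end{itemize}
Ports on positive rows have sense left, and ports on negative rows have sense right.

Suppose that the runner arrives through $\pin_a$. If the value is $a$, a post stops it at $(0,-7a)$ and the latch is open. Robots can now slide one at a time between the two blocks. When all four are at one end, the latch is closed with some value $b$ of the player's choice, and the robot at $(0,4b)$ is the new runner. If instead the value is $-a$, the train stops the runner at $(1,-7a)$. It then slides against the key and reaches $\pfail_a$.

\subsubsection{Junction Gadget}

A \emph{junction} has robots at $(1,0)$, $(-1,3)$, and $(0,7)$. One input arrives along row $0$, heading $E$ with sense left. The other arrives along row $3$, heading $W$ with sense right. The runner stops at $(0,0)$ or $(0,3)$ and slides north to $(0,6)$. The single output leaves from that cell. When building the junction, we choose whether it heads $W$ with sense left or $E$ with sense right.

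\begin{table}[t]
\centering
\begin{tabular}[t]{|c|l|}\hline
\textbf{Row} & \textbf{Latch (upper half)}\\ \hline
8 & last stopper of the wire into $\pin_-$\\
7 & $\pin_-$; post; train if the value is $+$\\
5, 6 & train if the value is $+$\\
4 & $\pout_+$; first stopper of its wire\\
2, 3 & empty\\
1 & $\pfail_-$; first stopper of its wire\\
0 & key\\ \hline
\end{tabular}\quad
\begin{tabular}[t]{|c|l|}\hline
\textbf{Row} & \textbf{Junction}\\ \hline
7 & robot $(0,7)$\\
6 & output; first stopper of its wire\\
4, 5 & empty\\
3 & input; robot $(-1,3)$\\
2 & last stopper of the wire into row 3\\
1 & empty\\
0 & input; robot $(1,0)$\\
$-1$ & last stopper of the wire into row 0\\ \hline
\end{tabular}
\caption{The contents of the rows through a closed latch and a junction, across the whole board. The lower half of the latch is the mirror image, with signs exchanged.}\label{tab:rows}
\end{table}

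\subsubsection{Wires}

Put the origin of the $i$th gadget at $(20i,20i)$, and enclose all gadgets in a square $[-D,D]^2$ with a margin of $10$. A \emph{wire} is a rectilinear path from an output to an input of the same sense, and it turns in that sense at every corner. Each port has at most one wire.

A wire leaves the square along the output row, goes around the square, and returns along the input row. It has three \emph{middle legs} if the two ports have the same heading, and five otherwise. Number all middle legs of all wires $1,2,\dots$. Leg $j$ lies on the line with coordinate $\pm(D+10j)$, on the side toward which the preceding leg heads.

At each corner we place one robot, a \emph{stopper}, one cell past the corner in the incoming direction. There are no other robots on a wire, so wires cross freely. The board is any rectangle of polynomial size containing everything. Apart from the runner, the layout has these properties (see Table~\ref{tab:rows}).
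\begin{enumerate}[label=(W\arabic*)]
\item Each stopper is alone in its row and its column. One of these lines carries its incoming leg. The other is the outer neighbor of a middle leg's line, or row $\pm8$ of a latch, or row $-1$ or $2$ of a junction.
\item For each leg except the last of its wire, the neighboring parallel line on the side toward which the wire turns is empty. For a middle leg, the next line on that side is empty as well.
\end{enumerate}
For (W2), a middle leg turns toward the square, and a first leg turns toward row $\pm2$ or $\pm3$ of a latch or row $5$ of a junction.

A junction accepts either sense and can be built to emit either sense. By inserting one, we can join any output to any input.

\subsubsection{Unintended Moves}

The moves described above, including the runner's slides along wires, are \emph{intended}. We now account for all others.

A \emph{post slide} moves a post from $(-1,7a)$ to $(-1,-6a)$, against the other post. It leaves the west end of its old row. In all configurations considered below, its new row holds either no other robot or a contiguous block starting in column $0$. A post slide therefore creates no gap. Its only effect is that an input row loses its post.

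A configuration is \emph{regular} if all stoppers, keys, and junction robots are in place, the posts of each latch are in column $-1$ in rows $\{-7,7\}$, $\{6,7\}$, or $\{-7,-6\}$, and one of the following holds.
\begin{itemize}[nosep]
\item One latch is open, the others are closed, and there is no runner.
\item All latches are closed, and there is one runner. It is at a wire corner, at $(0,0)$, $(0,3)$, or $(0,6)$ of a junction, or at $(0,4a)$, $(1,7a)$, or $(1,a)$ of a latch with value $a$.
\end{itemize}
Intended moves and post slides preserve regularity.

\begin{lemma}\label{lem:regular}
Suppose that a move sequence starts in a regular configuration and ends with a move of a key. Disregard post slides, and then disregard pairs consisting of an unintended move and its immediate reversal. Every remaining move before the last is intended. The last is made while the runner is at $(1,\pm7)$ of that key's latch.
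\end{lemma}

\begin{proof}
Call a configuration \emph{lost} if no key can ever move from it. If the only gaps are between posts, then only post slides remain, and the configuration is lost. Below we ignore gaps between posts. By (W1) and Table~\ref{tab:rows}, a regular configuration has at most one other gap. In an open latch this gap is in column $0$, and both of its moves are intended. Otherwise it involves the runner, whose move is intended. It remains to consider the other robot of the gap sliding toward the runner.

\emph{The runner is at a corner other than the last of its wire.} The next stopper slides to it and lands in a perpendicular line that is empty by (W2). No gap remains.

\emph{The runner is at the last corner.} The input row holds at most two other robots. If it holds one, that robot lands in a column that is empty by (W2). It was a post, a junction robot, or an end of a train, so its departure creates no gap either. If the row holds two, they are a post and an end of a train. The train robot lands in an empty column, and the only gap is now between it and the post. It can slide back, reversing its move. Otherwise the post follows it into the second empty column of (W2), or leaves the row by a post slide. In either event no gap remains.

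\emph{The runner is at $(1,7a)$ of a latch.} The key lands at $(1,6a)$, next to the train robot at $(0,6a)$. No gap remains, so this can only be the last move of the sequence.

\emph{The runner is at $(1,a)$ of a latch.} The first stopper of the wire lands at $(2,a)$, in an empty column. No gap remains.

\emph{The runner is at $(0,4a)$ of a latch.} By symmetry let $a=+$. The first stopper lands at $(-1,4)$. Column $-1$ now has three robots, in rows $\{-7,4,7\}$, $\{4,6,7\}$, or $\{-7,-6,4\}$, and there is no gap elsewhere. By (L), moves in this column keep these robots in rows $-7,\dots,-5$ and $2,\dots,7$. None of those rows has a robot outside columns $-1$ and $0$. So no gap ever arises outside column $-1$, and the configuration is lost.

\emph{The runner is at $(0,0)$ or $(0,3)$ of a junction.} The robot from $(0,7)$ lands in row $1$ or $4$, both of which are empty. No gap remains.

\emph{The runner is at $(0,6)$ of a junction.} The first stopper lands at $(1,6)$ or $(-1,6)$. The only gap is then between it and the robot at $(1,0)$ or $(-1,3)$, respectively. Either move of this gap ends in one of the empty rows $1,4,5$ and leaves no gap. The configuration is lost.

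Thus every unintended move is reversed at once or leads to a lost configuration, and a key moves only in the third case.
\end{proof}

\subsubsection{Assembling the Reduction}

A \emph{splitter} is a latch whose port $\pfail_-$ is joined to its own port $\pin_+$. A runner entering $\pin_-$ opens it, either directly or by way of $\pin_+$. Whatever its value, the splitter thus lets the player choose between $\pout_-$ and $\pout_+$.

\begin{theorem}\label{thm:main}
Relocation on an open board with only movable $1\times1$ robots, that is, in Lunar Lockout, is PSPACE-complete. So is deciding whether a given robot can ever move on such a board.
\end{theorem}

\begin{proof}
Take the walk system of Lemma~\ref{lem:walk} and use one latch for each variable. For each arc $(u,a)\to(v,b)$, connect $\pout_a$ of $u$ to $\pin_b$ of $v$. Arcs with a common start share a tree of splitters, and arcs with a common end share a tree of junctions. The fail ports of the variable latches have no wires.

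Initially the latch at the walker's position in $\sigma_0$ is open, the other variable latches are closed with their values in $\sigma_0$, and the splitters are closed with arbitrary values. This configuration is regular and can be built in polynomial time. The designated robot is the key of latch $f$, and its target is the cell $(1,6)$ of that latch.

Intended moves can follow any walk. If the walk ends in a collision at $f$, the runner enters $\pin_-$ of $f$ while the value is $+$, and stops at $(1,7)$. The key then slides north to its target.

Conversely, suppose that this key ever moves. By Lemma~\ref{lem:regular}, intended moves have brought the runner to $(1,\pm7)$ of $f$. Under intended moves, with or without post slides, the runner leaves a variable latch through $\pout_a$ only by giving it value $a$. It then follows an arc, and it can open the next variable latch only if that arc is enabled. If the arc is not enabled, it gets no further than an unconnected fail port. The successive openings of variable latches therefore form a walk from $\sigma_0$, and the final arrival is a collision at $f$. Lemma~\ref{lem:walk} gives hardness for both problems. Both are in PSPACE by guessing moves.
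\end{proof}

\subsection{Reconfiguration on Either Board is PSPACE-Complete}

On a walled board even an isolated robot can move, so the preceding argument does not apply. We reverse time instead. The reverse of a move on a walled board is a \emph{launch}: a robot with another robot or the edge directly behind it travels forward over empty cells, for any positive distance. Only robots that touch something can be launched, and we will arrange that there is at most one such contact at a time.

\subsubsection{Store, Merge, and Fork Gadgets}

The construction consists of isolated robots, called \emph{pegs}, and one runner.
\begin{itemize}
\item A \emph{store} has pegs $L=(-20,0)$, $R=(20,0)$, $A_1=(1,-20)$, $A_0=(0,-40)$, and a peg $M$ at $(0,1)$ for value $-$ or at $(1,1)$ for value $+$. Its two outputs head $N$ from $(\pm20,1)$. One input heads $E$ to $(1,-19)$, and the other heads $W$ to $(0,-39)$.
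\item A \emph{merge} has pegs at $(\pm20,0)$ and $(0,1)$. Its two inputs head $S$ to $(\pm19,0)$. Its output heads $S$ from $(0,0)$.
\item A \emph{fork} has pegs $T=(0,0)$, $U=(20,1)$, $V=(40,-1)$. Its input heads $S$ to $(1,0)$. One output heads $S$ from $(20,0)$, and the other heads $N$ from $(40,0)$.
\end{itemize}
Use one store for each variable of the walk system. An arc $(u,a)\to(v,b)$ leaves $u$ at $R$ if $a=-$ and at $L$ if $a=+$. It enters $v$ at $A_1$ if $b=-$ and at $A_0$ if $b=+$. Trees of forks and merges let arcs share ports.

Put the origin of the $i$th gadget at $(200i,200i)$. Wires may now turn both ways, and may still cross. Extend the two port legs of each wire beyond all gadgets and connect them by $O(1)$ further legs. Each further leg gets its own coordinate, a multiple of $20$ that is at least $20$ away from those of other parallel legs and of gadget pegs. We require that the leg before a store's input leg heads $S$. At each corner place a peg directly behind the corner, with respect to the outgoing direction. Let $B_i$ be the peg at the last corner of the wire into $A_i$.

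Each peg is within distance $1$, in each coordinate, of its own point of $(20\mathbb Z)^2$, called its \emph{base}. Pegs whose bases share a row or a column form a \emph{band}, so each peg belongs to two bands. The bands are as follows.
\begin{itemize}[nosep]
\item Each leg has a band of two pegs. One is on its line behind its start, and the other is on an adjacent line beside its end.
\item Each gadget has a horizontal band of three pegs, and each store also has the vertical band $A_0,A_1,M$.
\item The peg of an unused port is alone in that port's band.
\end{itemize}
The board extends $20$ cells beyond all bases. For $i=0,1$, let $C_i$ be the unlabeled configuration representing $\sigma_i$. In it, the walker's store has robots at both $(0,1)$ and $(1,1)$.

\subsubsection{Controlling the Launches}

Suppose for now that every peg is within distance $4$ of its base in each coordinate. Then the runner touches at most one peg, and pegs on equal or adjacent lines share a band. If the runner touches a peg, one of the two may be launched away from the other. We call the launched robot the runner and the remaining robot the peg. If their roles are exchanged, the runner has \emph{crossed} the peg, which has shifted one cell in the opposite direction.

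A runner that stops without touching anything ends all launching. A runner that stops at the edge can only be launched back, onto a cell that it has just visited. Those two launches can be replaced by at most one. In a sequence from $C_0$ to $C_1$ we may therefore assume that each launch ends either against the next peg in its line, or beside a peg on an adjacent line.

A \emph{pass} is a maximal run of launches along one line. It starts at an \emph{entry} peg, and is \emph{completed} when the runner stops beside an \emph{exit} peg on an adjacent line. The next pass is in the other band of the exit peg. Crossings in opposite directions cancel, so a peg moves at most one cell during a pass, and the net effect of a completed pass is as follows.
\begin{enumerate}[label=(\alph*),nosep]
\item If the runner began on the side of the entry peg away from the exit, the entry peg shifts into the runner's starting cell. It thereby moves onto the line of the preceding pass.
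\item A peg on the line strictly between the entry and the exit shifts one cell away from the exit. We call this a \emph{push}.
\end{enumerate}
Nothing else changes. A shift of type (a) puts no new line into use in any band; in the very first pass it leaves $M$ in column $0$ or $1$. Only the middle peg of a three-peg band can be pushed. We also have a monotonicity property:
\begin{enumerate}[label=(M)]
\item Completed passes can shift an end peg of a band along that band only outward.
\end{enumerate}

\begin{lemma}\label{lem:drift}
In a sequence of passes from $C_0$, between passes every peg is within distance $3$ of its base in each coordinate, and no peg $M$ shares its row with another peg.
\end{lemma}

\begin{proof}
We use induction on the number of completed passes. If the bound holds before a pass, the description above applies throughout that pass. It suffices to control the pushes. All pegs of a horizontal three-peg band are ends of their vertical bands, so their rows change only by (a).

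In the horizontal band of a store or merge, the outer pegs start in row $0$ and by (M) can only move south. The middle peg starts in row $1$ and can only move north. Since (a) uses no new row, none of these rows changes. The middle peg stays alone in its row and is never pushed.

In a fork, $T$ and $V$ can only move south. The peg $U$ can only move north, which would require a new row. So $U$ stays alone in row $1$ and is never pushed.

Only the pegs $A_1$ remain. The columns of $A_0,A_1,M$ change only by (a), so they stay in $\{0,1\}$. By (M), $A_0$ can only move west and $A_1$ only east. Hence $A_i$ stays in column $i$. A pass that pushes $A_1$ runs along column $1$, so it enters at $M$ and exits at $A_0$. The next pass can only be completed at $B_0$, and cannot be completed at all if this port is unused.

Both $A_0$ and $B_0$ are south ends of their vertical bands. Thus $A_0$ stays in row $-40$, and $B_0$ can only change from row $-39$ to row $-40$. A pass from $A_0$ to $B_0$ requires $B_0$ to be in row $-39$, and leaves the runner south of it. The following pass must exit to the north, so its completion shifts $B_0$ to row $-40$ permanently. After a second push of $A_1$, therefore, no further pass can be completed.

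Each $A_1$ is consequently pushed at most twice, northward. Its horizontal band stays within rows $-20,\dots,-17$, and every other band uses only its initial lines.
\end{proof}

\begin{lemma}\label{lem:launch}
Launches take $C_0$ to $C_1$ if and only if $\sigma_1$ is reachable from $\sigma_0$. In that case no launch from the edge is needed.
\end{lemma}

\begin{proof}
Consider a sequence of passes from $C_0$ to $C_1$. The last pass is completed, because the final contact is horizontal and $M$ shares its row with no other peg. By Lemma~\ref{lem:drift}, each peg other than the pegs $M$ finishes where it started. By (M), no $B_i$ is ever shifted south by a completed pass.

Follow the passes in order. From the pair at $(0,1),(1,1)$ of a store, the runner exits at $R$ and leaves value $-$, or exits at $L$ and leaves value $+$. On each leg it can only exit at the far end. In a merge it travels along row $0$, so it can only exit at the middle peg. In a fork it exits at $U$ or $V$. No peg other than $M$ is shifted in these passes. The runner thus follows an arc to a peg $A_i$ of another store.

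The next pass runs along column $i$. Suppose that it exits at $A_{1-i}$. The sequence cannot end there, so it continues to the cell south of $B_{1-i}$, and the following pass shifts $B_{1-i}$ south. This is impossible. The pass therefore exits at $M$, which must be in column $1-i$. This says exactly that the arc is enabled, and the runner again forms the pair $(0,1),(1,1)$. Hence the passes trace a walk from $\sigma_0$ to $\sigma_1$.

Conversely, the same passes realize any walk, each by a single launch from a robot.
\end{proof}

\begin{theorem}\label{thm:reconf}
Reconfiguration with only movable $1\times1$ robots is PSPACE-complete on open boards and on walled rectangular boards. This holds both for indistinguishable robots and for robots with distinct labels.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:walk} and~\ref{lem:launch}, moves take $C_1$ to $C_0$ if and only if the program reaches $f$. This holds on either board, since the edge is not needed and every open-board move is a walled-board move.

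For distinct labels, first add an instruction from $f$ to $s$ that changes no bit. The proof that (i) and (ii) are equivalent in Lemma~\ref{lem:walk} is unaffected. There is now an explicit walk of polynomial length from $\sigma_1$ to $\sigma_0$. It gives an explicit move sequence $\mu$ from $C_0$ to $C_1$, where we specify a move by its cell and direction. Label $C_0$ distinctly to obtain $C_0^*$, and apply $\mu$ to obtain $C_1^*$.

If a sequence $\nu$ takes $C_1$ to $C_0$, then $\mu\nu$ permutes the robots of $C_0$, with some order $t$. So $\nu(\mu\nu)^{t-1}$ takes $C_1^*$ to $C_0^*$. The converse follows by forgetting labels.
\end{proof}

\subsection{Relocation on a Walled Board is in P}

We finish by showing that the edge rule in Theorem~\ref{thm:main} matters.

\begin{lemma}\label{lem:wall}
On a walled $m\times n$ board with $m,n\ge2$ and $k$ robots, where $4\le k<mn$, every robot can reach every cell.
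\end{lemma}

\begin{proof}
By symmetry, assume that there are $m\ge3$ columns and that the target $(x,y)$ has $x<m$. Write $k=jm+r$ with $0\le r<m$. The \emph{packed shape} consists of rows $1,\dots,j$ and the $r$ westmost cells of row $j+1$.

\emph{Reaching the packed shape.} Move robots west or south while possible. If two rows are then nonempty and not full, send the eastmost robot of the highest nonempty row east and south, and repeat. This lowers the sum of the heights, so the process ends in the packed shape.

\emph{Permuting the packed shape.} If $j=0$, send the first robot north, slide the others west, and send the first robot east, south, and west. This shifts the robots cyclically. If $j\ge1$, choose a row $i\le j$ and do the following.
\begin{enumerate}[nosep]
\item Slide the robots of row $j+1$ east, and then those at $(1,i),\dots,(1,j)$ north.
\item Slide the robots of row $i$ west, and then those of column $m$ south.
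\item If $r=0$, send the robot at $(1,n)$ east and south.
\item Slide the robots of column $1$ south, and then those of row $j+1$ west.
\end{enumerate}
This restores the shape. It permutes the robots along a single cycle that contains row $i$, the cell $(1,j)$, and the partial row. These cycles cover the shape and share a cell, so any robot can be brought to any cell of the shape. Since moves do not depend on labels, it remains to bring \emph{some} robot from the packed shape to the target.

\emph{Occupying the target.} Assume that the target is empty, and stop as soon as it is occupied. Let $\ell$ be the highest row with at least three robots. Lower rows are full, and the only possible higher robots are at $(1,\ell+1)$ and $(2,\ell+1)$. If $\ell=n$, slide the robot below the target north. So let $\ell<n$.

We first make sure that row $\ell$ has robots in columns $x$, $x+1$, and, if $x>1$, $x-1$. If it does not, it has at most $x$ robots and nothing above it. Send the westmost of its three eastmost robots north, east, south, and west, so that it lands just east of the other two. Repeat until these three occupy columns $x-1,x,x+1$.

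Call the robots of row $\ell$ in columns $x,\dots,m$ the \emph{queue}. There are at least two. If $(x,\ell+1)$ is occupied, send that robot north. Now repeatedly send the robot at $(x,\ell)$ north and slide the rest of the queue west. Whenever the queue becomes empty, column $x$ has at least two robots above row $\ell$. Send the highest of them east, south, and west, to $(x,\ell)$. The lowest stays in place, so each robot sent north stops one cell below the previous one. The first stops in row $n$, and so one eventually stops in row $y$.
\end{proof}

\begin{theorem}\label{thm:wall}
Relocation on a walled rectangular board with only movable $1\times1$ robots is solvable in polynomial time.
\end{theorem}

\begin{proof}
If $k=mn$, nothing moves. If $k\le3$, search the at most $(mn)^3$ configurations. If the board is one line of length $m$, regard the walls as robots at $y_0=0$ and $y_{k+1}=m+1$. By (L), robot $i$ can reach $y$ only if $y-i=y_h-h$ for some $0\le h\le k+1$. Sliding the robots toward robot $h$ shows that this condition is sufficient. Lemma~\ref{lem:wall} covers all other cases.
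\end{proof}

\section{Conclusion}

We have shown that relocation and reconfiguration remain PSPACE-complete when all fixed geometry is removed from Ricochet Robots. Keeping only a rectangular outer wall makes relocation easy but leaves reconfiguration hard. Our relocation proof uses the Lunar Lockout rule that a robot may not slide off the board. Is relocation still PSPACE-complete if such a move is allowed and removes the robot? Our constructions also use many rows and many columns. What is the complexity of Lunar Lockout on boards of constant height?

\end{document}
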